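# Strong Convergence of a Parallel Shrinking Projection Algorithm under $\sum\zeta_n=\infty$ for Split Monotone Variational Inclusions with Locally Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a consistent split monotone variational inclusion problem with multiple output sets and finitely many demicontractive fixed point constraints in Hilbert spaces. The set-valued operators are maximal monotone, and the single-valued operators in the inclusions are monotone and Lipschitz. We study a parallel shrinking projection algorithm with relaxation parameters $\zeta_n\in(0,1]$, fixed resolvent parameters, bounded nonnegative inertia and summable Tikhonov parameters. If the demicontractive operators are locally Lipschitz, it converges strongly to the nearest solution whenever $\sum\zeta_n=\infty$, and this condition cannot be weakened. If they have a concave local modulus of continuity $\omega$ and $(\zeta_n)$ is nonincreasing, the exact condition is $\sum s_n^2=\infty$, where $s_n\omega(s_n)=\zeta_n$. We also show that an algorithm of Arfat, for which convergence was asserted under $\sum\zeta_n=\infty$, can fail even on Lipschitz data.

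**Keywords:** Shrinking projection algorithm, Vanishing relaxation, Inertia, Strong convergence, Split monotone variational inclusion problem.

**2010 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

A basic question in fixed point approximation is how small the steps of an iteration may be. For a nonexpansive operator $T$ with a fixed point, the iteration $x_{n+1}=(1-\zeta_n)x_n+\zeta_nTx_n$ converges weakly when $\sum\zeta_n(1-\zeta_n)=\infty$ [8, 15]. For vanishing parameters this is simply $\sum\zeta_n=\infty$. We prove that the same condition governs a strongly convergent shrinking projection algorithm for split problems.

The split convex feasibility problem of Censor and Elfving [5] asks for a point of a convex set whose image under a linear operator lies in another convex set. Moudafi [13] replaced the two sets by monotone inclusions, and Uzor, Alakoya and Mewomo [18] studied several outputs together with a fixed point constraint. We consider the problem of finding a point of
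$$\Gamma:=\{x\in\mathbb H:\ 0\in(A_j+B_j)(L_jx),\ 0\le j\le M\}\cap\bigcap_{i=1}^K\operatorname{Fix}(T_i).\tag{1}$$
Here $\mathbb H_0=\mathbb H,\mathbb H_1,\dots,\mathbb H_M$ are real Hilbert spaces, $L_0=Id$, each $L_j:\mathbb H\to\mathbb H_j$ is bounded and linear, and each $T_i$ is demicontractive.

The shrinking projection method of Takahashi, Takeuchi and Kubota [16] for a nonexpansive $T:C\to C$ starts from $C_1=C$ and $x_1\in C$, and sets
$$z_n=(1-\zeta_n)x_n+\zeta_nTx_n,\quad C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_1.\tag{2}$$
They proved strong convergence when $\inf\zeta_n>0$. Kimura and Takahashi [10] relaxed this to $\limsup\zeta_n>0$. The standard estimate for outer approximation methods gives $\sum\zeta_n^2\|Tx_n-x_n\|^2<\infty$; see [6] and, for a recent stochastic Haugazeau method, [12, Theorem 3.1(vi)]. This reaches sequences with $\sum\zeta_n^2=\infty$, but not $\zeta_n=1/n$.

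Recently, Arfat [1, Theorem 3.1] asserted strong convergence of an inertial, regularized shrinking projection algorithm for (1) when $\zeta_n\to0$ and $\sum\zeta_n=\infty$. The passage from (30) to (31) in that paper discards the vanishing factor $\zeta_n$. Example 4.4 shows that the assertion itself fails, so the algorithm has to be changed.

We relax all constraints by the same $\zeta_n$ in one parallel step. For consistent problems with $A_j$ maximal monotone, $B_j$ monotone and Lipschitz, and fixed resolvent parameters, we obtain the following.

* If the $T_i$ are locally Lipschitz, then $\sum\zeta_n=\infty$ is necessary and sufficient for convergence on all such problems. There is no logarithmic loss. The sequence $(\zeta_n)$ need not be monotone, and neither need the operators $Id-T_i$.
* For nonincreasing $(\zeta_n)$, we determine the exact condition for every concave modulus of continuity of the $T_i$. The condition $\sum\zeta_n=\infty$ suffices only for Lipschitz moduli.
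* The inertial parameters need only be nonnegative and bounded, and the Tikhonov parameters summable. The summability condition on the inertial terms in [1], the coupling of the Tikhonov parameters with $\zeta_n$, and knowledge of $\|L_j\|$ are not needed. No demiclosedness is assumed.

The main tool is Lemma 2.3, an inequality for the total depth of successive cuts. It also gives $\sum\zeta_n\|Tx_n-x_n\|^2<\infty$ for (2) with $\zeta_n\in(0,1)$. We know of no earlier proof of this first-power estimate.

Section 2 contains the preliminaries and this inequality. Section 3 gives the convergence analysis, and Section 4 gives the examples that establish sharpness.

## 2. Preliminaries

We use standard facts from [2]. The projection $P_C$ onto a nonempty closed convex set satisfies $\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle$. If $(C_n)$ is a decreasing sequence of such sets, $x_n=P_{C_n}x^\circ$ and $t_n=\|x_n-x^\circ\|^2$, then
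$$\|x_m-x_n\|^2\le t_m-t_n\qquad(m\ge n).\tag{3}$$
We write $J_r^A=(Id+rA)^{-1}$ and $\alpha^+=\max\{\alpha,0\}$.

An operator $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is *$\Xi$-demicontractive*, with $\Xi\in[0,1)$, if $\|Tx-z\|^2\le\|x-z\|^2+\Xi\|Tx-x\|^2$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Equivalently,
$$2\langle Tx-x,z-x\rangle\ge(1-\Xi)\|Tx-x\|^2.\tag{4}$$
For $\Xi=0$ it is called *quasi-nonexpansive*. The set $\operatorname{Fix}(T)$ is closed and convex.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge t$ on $[0,1]$. An operator $T$ is *locally $\omega$-continuous* if every point has a neighborhood on which $\|Tx-Ty\|\le\text{const}\cdot\omega(\|x-y\|)$. Locally Lipschitz operators have this property for every $\omega$.

**Lemma 2.1** ([2, 17]). *Let $A$ be maximal monotone, let $B$ be single-valued and everywhere defined, and suppose $(A+B)^{-1}(0)\neq\emptyset$. Put $y'=J_r^A(y-rBy)$, and define $U$ in either of the following ways:*

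1. *$Uy=y'$, if $B$ is $\beta$-cocoercive and $0<r\le2\beta$;*
2. *$Uy=y'-r(By'-By)$, if $B$ is monotone and $\ell$-Lipschitz, $r>0$ and $r\ell<1$.*

*Then $U$ is Lipschitz and quasi-nonexpansive, and $\operatorname{Fix}(U)=(A+B)^{-1}(0)$.*

**Lemma 2.2** (Kirszbraun–Valentine [11, 19]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

The proof of the next lemma uses a local version of Browder's approximating curve [4]. Its treatment of almost additive sums is in the spirit of Young [20].

**Lemma 2.3.** *There is an absolute constant $c_0$ with the following property. Let $C_1\supset\dots\supset C_N$ be nonempty closed convex subsets of $\mathbb H$, let $x_n=P_{C_n}x^\circ$ and $t_n=\|x_n-x^\circ\|^2$, and suppose that*
$$C_{n+1}=\{z\in C_n:\langle g_n,z-x_n\rangle\ge\varepsilon_n\}\qquad(1\le n<N).$$
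*Assume that $C_1$ is a finite intersection of closed half-spaces (possibly $\mathbb H$), or that some point of $C_1$ satisfies strictly all these inequalities for which $g_n\ne0$. If $\xi_n\ge0$ and*
$$\|g_n-g_m\|\le\|x_n-x_m\|+\xi_n+\xi_m,\qquad\varepsilon_n\ge-\xi_n^2\qquad(n,m<N),$$
*then*
$$\sum_{n<N}\varepsilon_n\le c_0\Big(\|g_1\|\sqrt{t_N-t_1}+t_N-t_1+\sum_{n<N}\xi_n^2\Big).\tag{5}$$

*Proof.* Translate so that $x^\circ=0$. We proceed in five steps.

**Step 1. Reduction and notation.**

Go through the indices in order of nondecreasing $\xi_n$. Select $n$ if $\|x_n-x_m\|>\xi_n+\xi_m$ for every previously selected $m$. On the selected points, $x_n\mapsto g_n$ is $2$-Lipschitz, so it has a $2$-Lipschitz extension $F$ to $\mathbb H$.

For an unselected $n$ there is a selected $m$ with $\xi_m\le\xi_n$ and $\|x_n-x_m\|\le2\xi_n$. Hence $\|g_n-F(x_n)\|\le8\xi_n$. After halving $g_n,\varepsilon_n,F$ and replacing $\xi_n$ by $4\xi_n$, we may assume that
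$$F\text{ is $1$-Lipschitz},\qquad\|g_n-F(x_n)\|\le\xi_n,\qquad\varepsilon_n\ge-\xi_n^2.$$

For $a<b$ define
$$\chi(a,b)=\langle g_a,x_b-x_a\rangle,\qquad S(a,b)=\sum_{a\le n<b}\chi(n,n+1),\qquad E(a,b)=\sum_{a\le n<b}\xi_n^2,$$
$$\mu(a,b)=\max_{a\le n<b}\xi_n,\qquad Q(a,b)=\operatorname{diam}\{x_a,\dots,x_b\}+2\mu(a,b).$$
All five quantities are $0$ when $a=b$. Since $x_b\in C_{a+1}$,
$$\chi(a,b)\ge\varepsilon_a\ge-\xi_a^2\qquad(a<b).\tag{6}$$
It therefore suffices to bound $S(1,N)$. Any two of $g_a,\dots,g_{b-1}$ differ by at most $Q(a,b)$, so
$$|\chi(a,m)+\chi(m,b)-\chi(a,b)|\le Q(a,b)^2\qquad(a\le m\le b).\tag{7}$$
By (3),
$$Q(a,b)^2\le2(t_b-t_a)+8E(a,b).\tag{8}$$

Under either assumption on $C_1$, the normal cone to $C_m$ at $x_m$ is the sum of the normal cones to $C_1$ and to the individual half-spaces. Thus we can fix multipliers $\lambda_i^m\ge0$, for $i<m$, such that
$$\Big\langle x_m-\sum_{i<m}\lambda_i^mg_i,\ z-x_m\Big\rangle\ge0\quad(z\in C_1),\qquad\lambda_i^m>0\ \Rightarrow\ \chi(i,m)=\varepsilon_i.$$
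Put $w(a,m)=\sum_{a\le i<m}\lambda_i^mg_i$ and $\Lambda(a,m)=\sum_{a\le i<m}\lambda_i^m$. For $z\in C_a$ and $i<a$ we have $\lambda_i^m\langle g_i,z-x_m\rangle\ge0$. Consequently
$$x_m=P_{C_a}w(a,m)\qquad(a\le m).\tag{9}$$

Let $\eta\in(0,1/48]$ be an absolute constant, to be fixed in Step 4. Call $[a,b]$ *light* if $\Lambda(a,m)\le\eta$ for all $a\le m\le b$. Subintervals of light intervals are light. The constants in $O(\cdot)$ below are absolute and independent of $\eta$.

**Step 2. On a light interval,**
$$Q(a,b)^2\le16\big(\eta\chi(a,b)^++\mu(a,b)^2\big).\tag{10}$$

Write $Q,\chi,\mu$ for the values on $[a,b]$. For $a\le i<m\le b$, (6) and (7) give
$$\langle g_i,x_m-x_a\rangle\le\chi(a,m)+Q^2\le\chi+3Q^2.$$
By (9) and $x_a=P_{C_a}0$,
$$\|x_m-x_a\|^2\le\langle w(a,m),x_m-x_a\rangle\le\eta(\chi^++3Q^2).$$
Hence $Q^2\le8\eta\chi^++24\eta Q^2+8\mu^2$, which proves (10).

**Step 3. A light interval splits into blocks on which $\chi$ is almost additive.**

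Let $[a,b]$ be light, with $a<b$. Starting from $m=b$, pass from $m$ to the least $i\in[a,m)$ with $\lambda_i^m>0$, or to $i=m-1$ if there is none. Repeat until $a$ is reached. This gives $a=m_0<\dots<m_p=b$.

Write $\chi_k,S_k,E_k,\mu_k,Q_k$ for the values on $[m_{k-1},m_k]$. Put $Q_0=0$, $X_k=x_{m_k}$ and $\Lambda_k=\Lambda(a,m_k)$. A block $[i,m]$ either has one step or satisfies $\chi(i,m)=\varepsilon_i$. In both cases,
$$\chi(i,m)\le\chi(i,i+1).\tag{11}$$
Only indices from the $k$-th block contribute to $w(a,m_k)$, so
$$\|w(a,m_k)-\Lambda_kF(X_k)\|\le\Lambda_kQ_k.\tag{12}$$

For $\tau\in[0,2\eta]$, let $y(\tau)$ be the fixed point of the contraction $P_{C_a}\circ(\tau F)$. Then $y(0)=x_a$. Firm nonexpansiveness of the projection gives
$$\|y(\tau')-y(\tau)\|^2\le2(\tau'-\tau)\langle F(y(\tau)),y(\tau')-y(\tau)\rangle.$$
Taking $\tau=0$ shows that $y$ is bounded, and the inequality then shows that $y$ is Lipschitz. Almost everywhere, $\|\dot y\|^2\le2\langle F(y),\dot y\rangle$.

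Set $\Phi(\tau)=\int_0^\tau\langle F(y),\dot y\rangle$. By the Cauchy–Schwarz inequality, the squared length of the arc between $\tau$ and $\tau'$ is at most $4\eta|\Phi(\tau')-\Phi(\tau)|$. Since $F$ is $1$-Lipschitz,
$$\big|\Phi(\tau')-\Phi(\tau)-\langle F(y(\tau)),y(\tau')-y(\tau)\rangle\big|\le4\eta|\Phi(\tau')-\Phi(\tau)|.\tag{13}$$

We now match $X_k$ with a point of this curve. Put $f(\tau)=\langle F(y(\tau)),X_k-y(\tau)\rangle$ and $r(\tau)=\|X_k-y(\tau)\|$. Firm nonexpansiveness, (9) and (12) give
$$r^2\le(\Lambda_k-\tau)f+\Lambda_k(Q_k+r)r.$$
If $\Lambda_k=0$, take $\tau_k=0$, where $r=f=0$. Otherwise, take $\tau_k$ to be a zero of $f$ if one exists, $\tau_k=2\eta$ if $f>0$ throughout, and $\tau_k=0$ if $f<0$ throughout. In each of these three cases, $(\Lambda_k-\tau_k)f(\tau_k)\le-\Lambda_k|f(\tau_k)|$. Therefore $Y_k=y(\tau_k)$ satisfies
$$\|X_k-Y_k\|\le Q_k,\qquad|\langle F(Y_k),X_k-Y_k\rangle|\le2Q_k^2.\tag{14}$$

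Let $l<k$ and $q=Q(m_l,m_k)+Q_l$. Then $\|g_{m_l}-F(Y_l)\|\le q$ and $\|Y_k-Y_l\|\le3q$. Using (14) at both $l$ and $k$,
$$\chi(m_l,m_k)=\langle F(Y_l),X_k-X_l\rangle+O(q^2)=\langle F(Y_l),Y_k-Y_l\rangle+O(q^2).$$
Together with (13), this yields
$$\Phi(\tau_k)-\Phi(\tau_l)=\chi(m_l,m_k)+O\big(\eta|\chi(m_l,m_k)|+q^2\big).$$
Sum this over the pairs $(k-1,k)$ and compare with the pair $(0,p)$. By (6), (10) and $\mu(a,b)^2\le\sum_k\mu_k^2$,
$$\sum_k\chi_k^+=\chi(a,b)^++O\Big(\eta\chi(a,b)^++\eta\sum_k\chi_k^++\sum_k\mu_k^2\Big).$$
Hence there is an absolute constant $c_1$ such that, for all sufficiently small $\eta$,
$$\sum_k\chi_k^+\le\tfrac43\chi(a,b)^++c_1\sum_k\mu_k^2.\tag{15}$$

**Step 4. The estimate on light intervals.**

Put $c_2=\frac32c_1+2$. Fix $\eta$ so that (15) holds and $(64+c_2)\eta\le\frac12$, and put $\kappa=2/\eta+129+c_2$. We claim that every light interval satisfies
$$S(a,b)\le2\chi(a,b)+\kappa E(a,b).\tag{16}$$
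The case $a=b$ is trivial, and we use induction on $b-a$. We first show that each block $[i,m]=[m_{k-1},m_k]$ from Step 3 satisfies
$$S_k\le\tfrac32\chi_k^++\kappa E_k-c_2\mu_k^2.\tag{17}$$

*Case 1: $\mu_k^2\le\eta\chi_k^+$.* By (7) and (11), $\chi(i+1,m)\le Q_k^2$. The induction hypothesis on $[i+1,m]$, followed by (7) and (10), gives
$$S_k\le\chi(i,i+1)+2\chi(i+1,m)+\kappa E_k\le\chi_k+2Q_k^2+\kappa E_k\le(1+64\eta)\chi_k^++\kappa E_k.$$
Adding $c_2(\eta\chi_k^+-\mu_k^2)\ge0$ proves (17).

*Case 2: $\mu_k^2>\eta\chi_k^+$.* Choose $n\in[i,m)$ with $\xi_n=\mu_k$. Apply the induction hypothesis to $[i,n]$ and $[n+1,m]$, and use $\chi(n,n+1)\le2\chi(n,n+1)+\mu_k^2$. Two applications of (7) give
$$S_k\le2\chi_k+4Q_k^2+\mu_k^2+\kappa(E_k-\mu_k^2).$$
Here $\chi_k\le\mu_k^2/\eta$ and $Q_k^2\le32\mu_k^2$. Thus $S_k\le\kappa E_k-c_2\mu_k^2$, which proves (17).

Summing (17) and using (15), we obtain
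$$S(a,b)\le2\chi(a,b)^+-2\sum_k\mu_k^2+\kappa E(a,b).$$
By (6), this implies (16).

**Step 5. Conclusion.**

Set $a_0=1$. While $a_l<N$, let $a_{l+1}$ be the least $m\in(a_l,N]$ with $\Lambda(a_l,m)>\eta$, or $N$ if there is none. Write $a=a_l$ and $b=a_{l+1}$. The interval $[a,b-1]$ is light, so (16), (6) and (7) give
$$S(a,b)\le2\chi(a,b)+2Q(a,b)^2+(\kappa+1)E(a,b).\tag{18}$$

For $l=0$ we have $\chi(a,b)\le\|g_1\|\sqrt{t_N-t_1}$. For $l\ge1$, put $a'=a_{l-1}$, so that $\Lambda(a',a)>\eta$. Since $x_b\in C_{a'}$, (9) gives
$$\langle w(a',a),x_b-x_a\rangle\le\langle x_a,x_b-x_a\rangle\le\tfrac12(t_b-t_a).$$
The convex combination $w(a',a)/\Lambda(a',a)$ lies within $Q(a',b)$ of $g_a$. Hence
$$\chi(a,b)\le\frac{t_b-t_a}{2\eta}+Q(a',b)^2.$$
Insert these bounds into (18), apply (8), and sum over $l$. Each step $[n,n+1]$ lies in at most two of the intervals $[a',b]$, so (5) follows. $\square$

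## 3. Convergence Analysis

We make the following assumptions on (1).

* **(A1)** $\Gamma\ne\emptyset$.
* **(A2)** Each $A_j$ is maximal monotone on $\mathbb H_j$, and each $B_j:\mathbb H_j\to\mathbb H_j$ is monotone and Lipschitz. The operator $U_j$ is formed as in Lemma 2.1 with a fixed admissible $r_j$.
* **(A3)** Each $T_i:\mathbb H\to\mathbb H$ is $\Xi$-demicontractive.

Define the parallel direction and the total squared residual by
$$G(x)=\sum_{j=0}^ML_j^*(U_j-Id)L_jx+(1-\Xi)\sum_{i=1}^K(T_ix-x),$$
$$\rho(x)=\sum_{j=0}^M\|(U_j-Id)L_jx\|^2+(1-\Xi)^2\sum_{i=1}^K\|T_ix-x\|^2.$$
Then $\Gamma=\rho^{-1}(0)$ is closed and convex. By (4) and Lemma 2.1,
$$2\langle G(x),z-x\rangle\ge\rho(x)\qquad(x\in\mathbb H,\ z\in\Gamma).\tag{19}$$

The algorithm uses the extrapolated parallel step of Pierra [14]; see also [6]. The Tikhonov factor is applied to the evaluation point, as in [3]. Bounded inertia was used in a hybrid method in [7], and parallel hybrid methods appear in [9].

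---

**Algorithm 1.**

**Initialization:** Choose $x_0,x_1\in\mathbb H$ and set $C_1=\mathbb H$. Choose $\zeta_n\in(0,1]$, $\Psi_n\ge0$ and $\gamma_n\ge0$.

**Step 1.** Compute
$$p_n=(1-\gamma_n)x_n+\Psi_n(x_n-x_{n-1}),\qquad z_n=p_n+\zeta_n\delta_nG(p_n),$$
where $\delta_n=\rho(p_n)/\|G(p_n)\|^2$ if $G(p_n)\ne0$, and $\delta_n=0$ otherwise.

**Step 2.** Compute
$$C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|p_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.$$
Increase $n$ by one and return to Step 1.

---

Given a modulus $\omega$, let $s_n\in(0,1]$ be the unique solution of $s_n\omega(s_n)=\zeta_n$. Put $d=\operatorname{dist}(x_1,\Gamma)$.

**Theorem 3.1.** *Assume (A1)–(A3), $\Psi:=\sup_n\Psi_n<\infty$ and $\sum\gamma_n<\infty$. Suppose that one of the following holds:*

* **(L)** *each $T_i$ is locally Lipschitz and $\sum\zeta_n=\infty$;*
* **(M)** *each $T_i$ is locally $\omega$-continuous, $(\zeta_n)$ is nonincreasing, and $\sum s_n^2=\infty$.*

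*Then Algorithm 1 converges strongly to $P_\Gamma x_1$.*

*If $\Psi_n=\gamma_n=0$ and $G$ is $L$-Lipschitz on $\mathbb H$, then*
$$\sum_{n\ge1}\zeta_n\rho(x_n)\le4c_0Ld^2,\qquad\text{and hence}\qquad\min_{n\le N}\rho(x_n)\le\frac{4c_0Ld^2}{\sum_{n\le N}\zeta_n}.\tag{20}$$

*Both series conditions are exact. If the series in (L) or (M) converges, with $(\zeta_n)$ nonincreasing in case (M), then some problem satisfies all the other assumptions of that case and Algorithm 1, with $\Psi_n=\gamma_n=0$, converges to a point outside $\Gamma$.*

*Proof.* Exactness is proved in Examples 4.2 and 4.3. We prove the other assertions in five steps.

**Step 1. The algorithm is well defined and $(x_n)$ converges.**

Put $g_n=G(p_n)$. By (19), $g_n=0$ implies $\rho(p_n)=0$. Expanding the squares in the definition of $C_{n+1}$ therefore gives, in all cases,
$$C_{n+1}=\{z\in C_n:\langle g_n,z-x_n\rangle\ge\varepsilon_n\},\qquad\varepsilon_n=\tfrac12\zeta_n\rho(p_n)+\langle g_n,p_n-x_n\rangle.$$
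By (19) and $\zeta_n\le1$, every $C_n$ contains $\Gamma$. Thus $t_n=\|x_n-x_1\|^2\le d^2$. By (3), $x_n\to\bar x$ for some $\bar x$ with $\|\bar x-x_1\|\le d$, and $\sum\|x_{n+1}-x_n\|^2\le d^2$.

It follows that $\sum\|p_n-x_n\|^2<\infty$ and $p_n\to\bar x$. Since $G$ and $\rho$ are continuous, $(g_n)$ is bounded and $\rho(p_n)\to\rho(\bar x)$. It suffices to prove $\rho(\bar x)=0$, because then $\bar x\in\Gamma$, and $\|\bar x-x_1\|\le d$ forces $\bar x=P_\Gamma x_1$.

**Step 2. An estimate for the weighted residuals.**

If $\varepsilon_n\le0$, then $x_{n+1}=x_n$. Otherwise $\langle g_n,x_{n+1}-x_n\rangle\ge\varepsilon_n>0$. Thus
$$\langle g_n,x_{n+1}-x_n\rangle\ge0\quad\text{for every }n.\tag{21}$$
For $n\ge2$ define
$$\beta_n=\Psi\|p_n-p_{n-1}\|\,\|x_n-x_{n-1}\|+\Psi^2\|x_n-x_{n-1}\|^2+\gamma_n\|g_n\|\,\|x_n\|+\|p_n-x_n\|^2.$$
By Step 1, $\sum\beta_n<\infty$.

Let $2\le a<b$, $L\ge1$ and $\sigma\ge0$, and suppose that
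$$\|g_n-g_m\|\le L(\|p_n-p_m\|+\sigma)\qquad(n,m\ge a-1).\tag{22}$$
For $n\ge a$, (21) with index $n-1$ gives
$$\langle g_n,p_n-x_n\rangle\ge-\Psi\|g_n-g_{n-1}\|\,\|x_n-x_{n-1}\|-\gamma_n\|g_n\|\,\|x_n\|\ge-L(\beta_n+\sigma^2).$$
So Lemma 2.3 applies to $C_a\supset\dots\supset C_b$, with normals $g_n/L$, depths $\varepsilon_n/L$ and $\xi_n=\sqrt{\beta_n}+\sigma$. Also $\zeta_n\rho(p_n)/(2L)\le\varepsilon_n/L+\xi_n^2$. We obtain, with an absolute constant $c_3$,
$$\frac1L\sum_{a\le n<b}\zeta_n\rho(p_n)\le c_3\Big(\frac{d\|g_a\|}L+t_b-t_a+\sum_{a\le n<b}\beta_n+(b-a)\sigma^2\Big).\tag{23}$$

**Step 3. Convergence under (L).**

The map $G$ is Lipschitz near $\bar x$. Hence (22) holds with $\sigma=0$ for some $a$ and $L$. Letting $b\to\infty$ in (23) gives $\sum\zeta_n\rho(p_n)<\infty$. Since $\sum\zeta_n=\infty$, we conclude that $\rho(\bar x)=0$.

**Step 4. Convergence under (M).**

Suppose that $\rho(\bar x)>0$. There are $n_0\ge2$, $\alpha>0$ and $D\ge1$ such that
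$$\rho(p_n)\ge\alpha,\qquad\|g_n-g_m\|\le D\,\omega(\|p_n-p_m\|)\qquad(n,m\ge n_0-1).$$
The sequence $(s_n)$ is nonincreasing, so $\ell_n=\omega(s_n)/s_n\ge1$ is nondecreasing. The sets
$$I_k=\{n\ge n_0:2^k\le\ell_n<2^{k+1}\},\qquad k\ge0,$$
are therefore disjoint intervals covering all $n\ge n_0$. Fix $R\ge\max\{1,4c_3D/\alpha\}$.

Take a finite interval $[a,b)\subset I_k$ and put $s=s_{b-1}$. Monotonicity and concavity of $\omega$ give $\omega(t)\le2^{k+1}(t+s)$ for all $t\ge0$. So (22) holds with $L=2^{k+1}RD$ and $\sigma=s/R$. For $a\le n<b$, the identity $\zeta_n=\ell_ns_n^2$ gives
$$\frac{\zeta_n\rho(p_n)}L\ge\frac{\alpha s_n^2}{2RD},\qquad c_3\sigma^2\le\frac{\alpha s_n^2}{4RD}.$$
The last term of (23) can thus be absorbed into the left side:
$$\frac\alpha{4RD}\sum_{a\le n<b}s_n^2\le c_3\Big(2^{-k}d\sup_n\|g_n\|+t_b-t_a+\sum_{a\le n<b}\beta_n\Big).$$
Exhaust each $I_k$ and sum over $k$. The right sides have a finite sum, which contradicts $\sum s_n^2=\infty$.

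**Step 5. Proof of (20).**

Here $p_n=x_n$. Since $G$ vanishes on $\Gamma$, we have $\|g_1\|\le Ld$. Apply Lemma 2.3 with normals $g_n/L$, depths $\zeta_n\rho(x_n)/(2L)$ and $\xi_n=0$. This gives $\sum\zeta_n\rho(x_n)/(2L)\le2c_0d^2$. $\square$

The same inequality applies to the classical method.

**Corollary 3.2.** *Let $C\subset\mathbb H$ be closed and convex, let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $\zeta_n\in(0,1)$. Then the sequence (2) satisfies*
$$\sum_n\zeta_n\|Tx_n-x_n\|^2\le8c_0\operatorname{dist}(x_1,\operatorname{Fix}(T))^2.$$
*It converges strongly to $P_{\operatorname{Fix}(T)}x_1$ whenever $\sum\zeta_n=\infty$.*

*Proof.* Apply Lemma 2.3 with $g_n=(Tx_n-x_n)/2$, $\varepsilon_n=\zeta_n\|Tx_n-x_n\|^2/4$ and $\xi_n=0$. By (4) and $\zeta_n<1$, a fixed point satisfies strictly every cut with $g_n\neq0$. Also $\|g_1\|\le\operatorname{dist}(x_1,\operatorname{Fix}(T))$. This proves the inequality, and convergence follows as in Steps 1 and 3 above. $\square$

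**Remark 3.3.** For nonincreasing $(\zeta_n)$, Theorem 3.1 gives the following exact conditions.

| Local modulus of the $T_i$ near $t=0$ | Exact condition |
|---|---|
| $t$ | $\sum\zeta_n=\infty$ |
| $t\log(e/t)$ | $\sum\zeta_n/\log(e/\zeta_n)=\infty$ |
| $t^\nu$, $0<\nu<1$ | $\sum\zeta_n^{2/(1+\nu)}=\infty$ |

If $\omega(t)/t\to\infty$ as $t\downarrow0$, then $\sum\zeta_n=\infty$ does not suffice. To see this, choose $\tau_k\downarrow0$ in $(0,1]$ with $\omega(\tau_k)/\tau_k\ge2^k$. Let $(\zeta_n)$ take the value $\tau_k\omega(\tau_k)$ exactly $\lceil1/(\tau_k\omega(\tau_k))\rceil$ times, for $k=1,2,\dots$ in turn. Then $\sum\zeta_n=\infty$, while $\sum s_n^2\le2\sum2^{-k}$.

## 4. Performance Evaluation of the Algorithm

We now prove the exactness assertions of Theorem 3.1 and compare Algorithm 1 with the algorithm of [1]. Two of the examples share the following construction.

Let $\mathbb H$ have an orthonormal basis $u,e_1,e_2,\dots$. Choose:

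* a nonincreasing sequence $s_n\in(0,1]$ with $\sum s_n^2<\infty$, and numbers $w_n>0$;
* a set $\mathcal R\subset\mathbb N$ containing $1$;
* a summable sequence $b_n\ge0$ that vanishes outside $\mathcal R$, with $b_1=1$.

Let $m(n)$ be the largest element of $\mathcal R$ not exceeding $n$, and assume that
$$\sum_{m(n)<i\le n}s_i/w_i\le1\qquad(n\ge1).\tag{24}$$
Define
$$x_1=0,\qquad x_{n+1}=x_n+s_ne_n+b_nu,\qquad v_n=\begin{cases}x_{n+1},&n\in\mathcal R,\\ v_{m(n)}+w_ne_n,&n\notin\mathcal R.\end{cases}$$
Then $\langle v_n,u\rangle\ge1$, and $x_n$ converges to some $\bar x$. Put
$$a_n=\langle v_n,x_{n+1}-x_n\rangle=\begin{cases}s_n^2+b_n\langle v_n,u\rangle,&n\in\mathcal R,\\ s_nw_n,&n\notin\mathcal R,\end{cases}\qquad y_n=\frac{2a_nv_n}{\|v_n\|^2},$$
and $\varphi_n(x)=(1-3\|x-x_n\|/s_n)^+$.

**Lemma 4.1.**

1. *The point $x_{n+1}$ is the projection of $0$ onto $\bigcap_{i\le n}\{z:\|x_i+y_i-z\|\le\|x_i-z\|\}$.*
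2. *The functions $\varphi_n$ have disjoint supports. If $\|f_n\|\le D\omega(s_n)$ for all $n$, then $f=\sum\varphi_nf_n$ satisfies $\|f(x)-f(x')\|\le6D\omega(\|x-x'\|)$.*

*Proof.* The $i$-th set in (1) is $\{z:\langle v_i,z-x_{i+1}\rangle\ge0\}$. It contains $x_{n+1}$, since $v_i$ and $x_{n+1}-x_{i+1}$ have nonnegative coordinates. For $m=m(n)\le i\le n$, these two vectors are orthogonal. Moreover,
$$x_{n+1}=\Big(1-\sum_{m<i\le n}\frac{s_i}{w_i}\Big)v_m+\sum_{m<i\le n}\frac{s_i}{w_i}v_i,$$
and the coefficients are nonnegative by (24). Hence $\langle x_{n+1},z-x_{n+1}\rangle\ge0$ on the intersection, which proves (1).

For (2), note that $\|x_k-x_n\|\ge s_n\ge s_k$ for $k>n$, so the supports are disjoint. At most two terms contribute to $f(x)-f(x')$. With $t=\|x-x'\|$, each has norm at most $D\min\{1,3t/s_n\}\omega(s_n)\le3D\omega(t)$. $\square$

In Examples 4.2 and 4.3 we take $A_j=B_j=0$, $K=1$, $\Xi=0$ and $\Psi_n=\gamma_n=0$. Algorithm 1 is then (2) with $C=\mathbb H$ and $T=T_1$.

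**Example 4.2 (exactness in case (L)).** Let $\sum\zeta_n<\infty$. On $\mathbb R$, take $T=0$ and $x_1=1$. Then $x_{n+1}=(1-\zeta_n/2)x_n$, so the limit is positive, whereas $\Gamma=\{0\}$.

**Example 4.3 (exactness in case (M)).** Let $(\zeta_n)$ be nonincreasing, with $s_n\omega(s_n)=\zeta_n$ and $\sum s_n^2<\infty$. Put $w_n=2\omega(s_n)$, so that $s_n/w_n\le\frac12$.

Construct $\mathcal R$ recursively. If $m$ is its last element before $n$, include $n$ when
$$\text{(a)}\ \ \sum_{m<i<n}s_i/w_i\ge\tfrac12\qquad\text{or}\qquad\text{(b)}\ \ s_n<s_m/2.$$
Then (24) holds. For $n\in\mathcal R\setminus\{1\}$, let $b_n>0$ solve
$$s_n^2+b_n(\langle x_n,u\rangle+b_n)=2\zeta_n.$$
This is possible because $s_n^2\le\zeta_n$, and it gives $b_n\le2\zeta_n$. Thus $a_n=2\zeta_n$ for all $n\ge2$.

The sequence $(b_n)$ is summable. In case (a),
$$\zeta_n\le2\sum_{m<i<n}\zeta_is_i/w_i=\sum_{m<i<n}s_i^2,$$
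and these sums run over disjoint intervals. Along the indices of type (b), $s_n$ decreases at least geometrically, and $\zeta_n\le s_n$.

Next we show that
$$\|v_n-x_n\|\le3\omega(s_n)\qquad(n\ge2).\tag{25}$$
For $n\in\mathcal R$, the left side is at most $s_n+2\zeta_n$. For $n\notin\mathcal R$ and $m=m(n)$, both (a) and (b) fail, so
$$\|v_n-x_n\|^2=w_n^2+\sum_{m<i<n}2\zeta_i\frac{s_i}{w_i}\le w_n^2+\zeta_m\le w_n^2+\omega(s_m)^2\le8\omega(s_n)^2.$$

Put $h_n=y_n/\zeta_n$. The map $\iota(x)=4x/\max\{1,\|x\|^2\}$ is Lipschitz, and $h_n=\iota(v_n)$ for $n\ge2$. By (25), there is $D$ such that $\|h_n-\iota(x_n)\|\le D\omega(s_n)$ for all $n\ge1$. By Lemma 4.1(2), the map
$$h(x)=\iota(x)+\sum_n\varphi_n(x)\big(h_n-\iota(x_n)\big)$$
is locally $\omega$-continuous and satisfies $h(x_n)=h_n$.

The sequences $(x_n)$ and $(h_n)$ are bounded, and $\inf_n\langle h_n,u\rangle>0$. Taking $z^*$ to be a sufficiently large multiple of $u$, we get $\|x_n+h_n-z^*\|^2\le\|x_n-z^*\|^2-1$ for all $n$. Hence there is $\vartheta\in(0,1)$ with
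$$\|x_n+h_n-z^*\|\le\vartheta\|x_n-z^*\|\qquad(n\ge1).$$

Let $Tx$ be the projection of $x+h(x)$ onto the closed ball with center $z^*$ and radius $\vartheta\|x-z^*\|$. This projection is Lipschitz in both the point and the radius, so $T$ is locally $\omega$-continuous. Also $\|Tx-z^*\|\le\vartheta\|x-z^*\|$, so $T$ is quasi-nonexpansive with $\operatorname{Fix}(T)=\{z^*\}$.

Finally, $x_n+\zeta_n(Tx_n-x_n)=x_n+y_n$. By Lemma 4.1(1) and induction, Algorithm 1 generates $(x_n)$. Its limit differs from $z^*$, because $\langle\bar x,e_1\rangle=s_1>0$.

**Example 4.4 (the algorithm of [1]).** In [1, Algorithm 1], take one fixed point constraint $T$ and one output, with the identity as linear operator. Let the single-valued operator in the input inclusion be $B$, and let the other three monotone operators vanish. Take the resolvent parameters and $\delta_n$ equal to $1$, $\theta_n=\frac12$, and $\Psi_n=\gamma_n=0$. The algorithm becomes
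$$\begin{gathered}q_n=\tfrac12(x_n+Tx_n),\qquad z_n=q_n-\zeta_nBq_n,\\ C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\end{gathered}\tag{26}$$

Divide $\mathbb N$ into consecutive blocks of lengths $k^2$, for $k=31,32,\dots$. On the block of length $k^2$, put $\zeta_n=s_n=k^{-2}$ and $w_n=1$. Let $\mathcal R$ consist of the first indices of the blocks, with $b_n=\Delta_k:=(31/k)^2$ at those indices. Then (24) holds, $\sum s_n^2\le1/30$, $\zeta_n\downarrow0$ and $\sum\zeta_n=\infty$. Conditions (C1)–(C7) of [1, Theorem 3.1] all hold.

Put $z^*=\bar x+u$ and let $Z$ be the segment $[\bar x,z^*]$. For $n$ in the block of length $k^2$ and $z\in Z$, the vector $z-x_n$ has nonnegative coordinates, and
$$\langle u,z-x_n\rangle\ge\sum_{l>k}\Delta_l\ge30\Delta_k.$$
The component of $v_n$ orthogonal to $u$ has squared norm less than $2$, so $\langle v_n,u\rangle\ge\|v_n\|/2$. Also $s_n\le a_n\le2\Delta_k\langle v_n,u\rangle$. With $V=\sup_n\|v_n\|$, it follows that
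$$2s_n/V\le\|y_n\|\le4\Delta_k,\qquad\langle y_n,z-x_n\rangle\ge\tfrac12\|y_n\|\langle u,z-x_n\rangle.$$

Let $Bx=\mu\langle x-z^*,u\rangle u$, which is $1/\mu$-cocoercive, and put
$$\pi_n=\frac{\zeta_n\mu\langle z^*-x_n-y_n,u\rangle}{1-\zeta_n\mu},\qquad h_n=2(y_n-\pi_nu).$$
Choose $\mu\in(0,1)$ so small that $|\pi_n|\le\|y_n\|/4$ for all $n$. Then
$$0<\|h_n\|\le\tfrac52\|y_n\|\le10\Delta_k,\qquad\langle h_n,z-x_n\rangle\ge15\Delta_k\|y_n\|\ge6\Delta_k\|h_n\|.$$
Consequently,
$$\langle h_n,z-x\rangle\ge\tfrac12\|h_n\|^2\qquad(z\in Z,\ x\in\operatorname{supp}\varphi_n).\tag{27}$$
In particular, the supports do not meet $Z$.

Let $X=\{\bar x,x_1,x_2,\dots\}$ and $\psi(x)=\min\{1,\operatorname{dist}(x,X)\}$. Define
$$Tx=x+\sum_n\varphi_n(x)h_n+\psi(x)(P_Zx-x).$$
This map is Lipschitz. For the sum, this follows from Lemma 4.1(2) with $\omega(t)=t$. For the last term, it follows because $\psi=1$ outside a bounded set.

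We have $\sum\varphi_n+\psi\le1$. Thus $Tx-x$ is a convex combination of $0$, $P_Zx-x$ and at most one $h_n$ to which (27) applies. So $\|Tx-z\|\le\|x-z\|$ for $z\in Z$. Furthermore,
$$\langle Tx-x,P_Zx-x\rangle\ge\psi(x)\operatorname{dist}(x,Z)^2+\tfrac12\sum_n\varphi_n(x)\|h_n\|^2.$$
Hence $\operatorname{Fix}(T)=Z$, and $T$ is quasi-nonexpansive. Every approximate fixed point sequence approaches the compact set $X\cup Z$, so $Id-T$ is also demiclosed at $0$.

The solution set is $\Gamma=Z\cap B^{-1}(0)=\{z^*\}$. At the point $x_n$, (26) gives $q_n=x_n+y_n-\pi_nu$ and $z_n=x_n+y_n$. By Lemma 4.1(1), it generates $(x_n)$, which converges to $\bar x\ne z^*$. On the same problem and with the same $(\zeta_n)$, Algorithm 1 converges to $z^*$ by case (L) of Theorem 3.1.

## 5. Conclusions

For consistent problems satisfying (A2) and (A3), with bounded nonnegative inertia and summable Tikhonov parameters, Algorithm 1 converges on all locally Lipschitz data exactly when $\sum\zeta_n=\infty$. For a general concave modulus and nonincreasing relaxation, the exact condition is $\sum s_n^2=\infty$. The algorithm of [1] cannot be retained under $\sum\zeta_n=\infty$, even on Lipschitz data. These results describe which relaxations are admissible; they do not assert that small relaxations are faster. Variable resolvent parameters, and nonmonotone relaxation sequences for non-Lipschitz moduli, are not treated here.
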